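# A short proof of classwise consistency for conditional adaptive strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noguchi's (2003) theorem on universal classwise conditional consistency follows from one pathwise inequality and the boundedness of one positive martingale. The proof needs no extra assumption on the potential, so it also confirms the conjecture at the end of that paper.

## 1 Introduction

We give a short, self-contained proof that conditional weighted adaptive strategies have universal classwise conditional consistency. The result is due to Noguchi (2003), who imposes a restriction, (B1), on the potential and conjectures that it can be dropped. Our proof does without it.

Hart and Mas-Colell (2001) prove that a player who follows the gradient of a potential has no regret in the long run. Fudenberg and Levine (1999) sort periods into categories and measure regret category by category. Noguchi (2003) combines the two ideas and obtains the guarantee on countably many classes of periods at once. His proof, the only earlier one we know, keeps regret averages both for categories and for class–category pairs. It corrects the increments of the potential by two error processes, applies Lehrer's (2002) infinite-dimensional approachability theory, removes the corrections, and finally converts potential into regret.

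The strategy involves a weight function, which Noguchi constructs inside his proof, and the argument becomes much shorter with a different choice. For each class and each level of accuracy, imagine a gambler who bets that the potential will rise. Take the weight to be the gamblers' total stake. The equation defining the strategy then says that their combined bet is fair. Their total wealth is therefore bounded almost surely, and taking logarithms bounds the regret. No approachability theorem, class–category averages or corrected increments are needed.

The ingredients have precedents. Expanding the potential along running averages, and raising it to a high power, come from Hart and Mas-Colell (2001). Noguchi sums that expansion over categories. Proving a strong law with a mixture of product martingales goes back to Ville (1939); see Shafer and Vovk (2001). Blum and Mansour (2007) use multiplicative weights to control regret on selected periods, and Chernov and Vovk (2010) do so with supermartingales mixed over learning rates. Our contribution is to use such a mixture as the weight function, so that it handles all classes and all the required powers of the potential together.

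Section 2 recalls the model, Section 3 states and proves the theorem, and Section 4 notes a special case. So that the result is also covered for the particular strategy Noguchi constructs, the Appendix derives it for his weights from the same pathwise inequality, again by elementary means.

## 2 The Model

### 2.1 The basic model and notations

A player and an opponent repeatedly choose actions from finite sets $A$ and $Y$. The player receives $u(a,y)$, and $u$ is extended linearly to mixed actions. Let $H$ be the set of finite histories $h_T=(a_1,y_1,\dots,a_T,y_T)$, $T\ge0$. Behavior strategies $\sigma:H\to\Delta(A)$ and $\rho:H\to\Delta(Y)$ induce a law $\mu_{(\sigma,\rho)}$ on infinite histories $h_\infty$, under which $a_T$ and $y_T$ are independent given $h_{T-1}$.

The regret vector at time $t$ is $g_t:=(u(b,y_t)-u(a_t,y_t))_{b\in A}$. Fix $r>0$ such that the cube $B:=[-r,r]^A$ contains all possible regret vectors. We write $\|\cdot\|$ for the $\ell_1$-norm and $\partial$ for the gradient. Empty averages are zero.

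### 2.2 Conditional adaptive strategies and classification rules

A map $\Phi:\mathbb R^A\to\Delta(A)$ is a *stationary regret-based action* if there is a $C^1$ function $P:\mathbb R^A\to\mathbb R$, its *potential*, such that at each $x$ outside the nonpositive orthant $\mathbb R^A_-$, the gradient $\partial P(x)$ is a positive multiple of $\Phi(x)$ and $\Phi(x)\cdot x>0$. As usual we normalize $P$ to be zero on $\mathbb R^A_-$ and positive elsewhere.¹ Then $\partial P=0$ on $\mathbb R^A_-$, so

$$\partial P(x)=\|\partial P(x)\|\,\Phi(x)\ \text{ for all }x,\qquad \partial P(x)\cdot x>0\ \text{ whenever }P(x)>0. \tag{1}$$

A *classification rule* $\mathcal R$ is a partition of $H\times A$ into *categories*. The category $\gamma_t$ containing $(h_{t-1},a_t)$ is *effective* at time $t$. Let $n_T^\gamma$ count the periods $t\le T$ with $\gamma_t=\gamma$, and let $\bar g_T^\gamma$ be the average of $g_t$ over these periods. We abbreviate

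$$x_t:=\bar g_{t-1}^{\gamma_t}\in B.$$

A *weight function* is a map $w:H\to\mathbb R^A_+$. At a history $h_T$, let $\gamma(a)$ be the category containing $(h_T,a)$. We call $\sigma$ a *conditional adaptive strategy on $\mathcal R$ with weight $w$* if, at every $h_T$, the mixed action $\lambda=\sigma(h_T)$ solves²

$$\sum_{a\in A}\lambda[a]\,w(h_T)[a]\,\Phi(\bar g_T^{\gamma(a)})[b]=\lambda[b]\,w(h_T)[b]\qquad\text{for all }b\in A. \tag{2}$$

This is Noguchi's equation $Z\lambda=J\lambda$. Multiplying by $u(b,y)$ and summing over $b$ gives
$$\sum_a\lambda[a]\,w(h_T)[a]\,\big(u(\Phi(\bar g_T^{\gamma(a)}),y)-u(a,y)\big)=0$$
for every $y$. Hence, against any $\rho$ and at any time $t$,

$$E\big[\,w(h_{t-1})[a_t]\;\Phi(x_t)\cdot g_t\ \big|\ h_{t-1}\big]=0. \tag{3}$$

This is the only property of $\sigma$ that we use.

> ¹ The normalization is from Hart and Mas-Colell (2001); here is a proof. At a boundary point $x$ of $\mathbb R^A_-$, continuity gives $\partial P(x)\ge0$ and $\partial P(x)\cdot x\ge0$. Since $x\le0$, this forces $\partial P(x)\cdot x=0$. Integrating along rays from the origin gives $P=P(0)$ on the boundary and $P>P(0)$ outside the orthant. So the function equal to $(P-P(0))^2$ outside $\mathbb R^A_-$ and to $0$ on it is again a $C^1$ potential.
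>
> ² A solution exists. If some $w(h_T)[a]=0$, play that $a$. Otherwise take a stationary distribution $\nu$ of the stochastic matrix with rows $\Phi(\bar g_T^{\gamma(a)})$, and let $\lambda[a]$ be proportional to $\nu[a]/w(h_T)[a]$.

### 2.3 Class

A *class* is a set $\beta\subseteq H\times A$, and it is *active* at time $t$ if $(h_{t-1},a_t)\in\beta$. Let $I_T^\beta$ be the set of $\beta$-active periods $t\le T$. Put $n_T^\beta:=|I_T^\beta|$ and $K_T^\beta:=|\{\gamma_t:t\in I_T^\beta\}|$. Throughout, $\Omega$ is a nonempty countable set of classes.

## 3 Universal classwise conditional consistency

### 3.1 Definition and main result

The conditional regret on a finite set $S$ of periods is

$$\operatorname{Reg}(S):=\sum_{\gamma\in\mathcal R}\ \max_{b\in A}\sum_{t\in S:\ \gamma_t=\gamma}g_t[b].$$

In Noguchi's notation, $\operatorname{Reg}(I_T^\beta)/n_T^\beta$ is $\sum_\gamma (n_T^{\beta\gamma}/n_T^\beta)V(D_T^{\beta\gamma})-\bar U_T^\beta$. It is the average gain, over $\beta$-active periods, from using the best fixed action in each category.

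**Definition 1** *A strategy $\sigma$ has universal classwise conditional consistency for $\Omega$ if, for every $\rho$, it holds $\mu_{(\sigma,\rho)}$-almost surely that*

$$\limsup_{T\to\infty}\ \operatorname{Reg}(I_T^\beta)/n_T^\beta\le0\qquad\text{for every }\beta\in\Omega\text{ with }n_T^\beta\to\infty .$$

Noguchi's assumptions are as follows. The first says that each class is eventually a union of categories.

**Assumption (A1)** *For each $h_\infty$ and $\beta\in\Omega$, there are a time $T_0$ and a set $\Gamma\subseteq\mathcal R$ such that a period $t\ge T_0$ is $\beta$-active if and only if $\gamma_t\in\Gamma$.*

**Assumption (A2)** *$K_T^\beta=o(n_T^\beta)$ for each $h_\infty$ and $\beta\in\Omega$ with $n_T^\beta\to\infty$.*

The third concerns the normalized potential from which his weights are built. We need it only for those weights.

**Assumption (B1)** *$P(x)\le\partial P(x)\cdot x$ outside $\mathbb R^A_-$.*

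**Theorem** *Let $\mathcal R$ and $\Omega$ satisfy (A1) and (A2), and let $\Phi$ be any stationary regret-based action. Then every conditional adaptive strategy on $\mathcal R$ with the weight $w$ defined in (5) below has universal classwise conditional consistency for $\Omega$. Under (B1), the same holds with Noguchi's weight, recalled in (6).*

### 3.2 Proof of Theorem

We use two deterministic lemmas. The first says that a high power of the potential bounds the regret and nearly satisfies (B1).

**Lemma 1** *For each $\varepsilon>0$ there is a $C^1$ function $Q$ with $\partial Q=\|\partial Q\|\,\Phi$ and*

$$\max_b x[b]-\varepsilon\ \le\ Q(x)\ \le\ \partial Q(x)\cdot x+\varepsilon\qquad\text{for all }x\in B. \tag{4}$$

**Proof.** By compactness, there is $\delta>0$ such that $P\ge2\delta$ on $\{x\in B:\max_bx[b]\ge\varepsilon\}$. Put $Q:=(P/\delta)^m$ for a large integer $m$. By (1), $\partial Q=\|\partial Q\|\,\Phi$.

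On the set just mentioned $Q\ge2^m\ge r$, and elsewhere $Q\ge0$. This gives the left inequality. Where $P\le\delta/2$, we have $Q\le2^{-m}\le\varepsilon$ and $\partial Q(x)\cdot x\ge0$. On the compact set $\{x\in B:P(x)\ge\delta/2\}$, the ratio $\partial P(x)\cdot x/P(x)$ is bounded away from zero, so for large $m$
$$\partial Q(x)\cdot x=m\,Q(x)\,\frac{\partial P(x)\cdot x}{P(x)}\ge Q(x).$$
This gives the right inequality. ∎

The second lemma holds on every history, however it was generated.

**Lemma 2** *Assume (A1) and (A2). Let $Q$ be any $C^1$ function satisfying the left inequality in (4). For each $h_\infty$ and $\beta\in\Omega$ with $n_T^\beta\to\infty$,*

$$\operatorname{Reg}(I_T^\beta)\le\sum_{t\in I_T^\beta}q_t+o(n_T^\beta),\qquad\text{where }\ q_t:=\partial Q(x_t)\cdot(g_t-x_t)+Q(x_t)+\varepsilon .$$

**Proof.** If $t$ is the $j$-th period in which $\gamma$ is effective, then $\bar g_t^\gamma=x_t+(g_t-x_t)/j$. By the mean value theorem and the uniform continuity of $\partial Q$ on $B$,

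$$j\big(Q(\bar g_t^\gamma)+\varepsilon\big)-(j-1)\big(Q(x_t)+\varepsilon\big)\le q_t+e_j,$$

where the sequence $e_j\to0$ depends only on $Q$ and $B$. Given $\theta>0$, choose $C\ge0$ with $e_1+\dots+e_n\le\theta n+C$ for all $n$. The left side telescopes, so for every category $\gamma$,

$$\max_b\sum_{t\le T:\ \gamma_t=\gamma}g_t[b]\ \le\ n_T^\gamma\big(Q(\bar g_T^\gamma)+\varepsilon\big)\ \le\sum_{t\le T:\ \gamma_t=\gamma}(q_t+\theta)+C .$$

Take $T_0$ and $\Gamma$ from (A1), and sum over the categories in $\Gamma$ that have been effective by time $T$. There are at most $K_T^\beta+T_0$ of them. With $S_T:=\{t\le T:\gamma_t\in\Gamma\}$, we get

$$\operatorname{Reg}(S_T)\le\sum_{t\in S_T}(q_t+\theta)+C(K_T^\beta+T_0).$$

The sets $S_T$ and $I_T^\beta$ differ only before $T_0$, and $g_t$ and $q_t$ are bounded. So replacing $S_T$ by $I_T^\beta$ changes each side by $O(1)$. The claim follows from (A2), since $\theta$ is arbitrary. ∎

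**Proof of Theorem.** For $k=1,2,\dots$, take $Q_k$ from Lemma 1 with $\varepsilon=1/k$, and put $\xi_t^k:=\partial Q_k(x_t)\cdot g_t$. Choose a constant $\eta_k>0$ so small that $\eta_kr\|\partial Q_k\|\le1/2$ and $\eta_kr^2\|\partial Q_k\|^2\le1/k$ on $B$. Then $|\eta_k\xi_t^k|\le1/2$ and $\eta_k(\xi_t^k)^2\le1/k$.

Fix numbers $p_{\beta k}>0$, for $\beta\in\Omega$ and $k\ge1$, with sum one. Define the wealth of gambler $(\beta,k)$ and the weight function by

$$M_T^{\beta k}:=p_{\beta k}\prod_{t\in I_T^\beta}(1+\eta_k\xi_t^k),\qquad w(h_T)[a]:=\sum_{\beta\ni(h_T,a)}\ \sum_{k\ge1}\eta_k\,\|\partial Q_k(\bar g_T^{\gamma(a)})\|\,M_T^{\beta k}. \tag{5}$$

Both are determined by the history. Since $0<M_T^{\beta k}\le(3/2)^Tp_{\beta k}$, the weight and the total wealth $M_T:=\sum_{\beta,k}M_T^{\beta k}$ are finite. Because $\partial Q_k=\|\partial Q_k\|\,\Phi$,

$$M_t-M_{t-1}=\sum_{\beta\ni(h_{t-1},a_t)}\ \sum_k\eta_k\,\xi_t^k\,M_{t-1}^{\beta k}=w(h_{t-1})[a_t]\;\Phi(x_t)\cdot g_t .$$

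By (3), $M_T$ is a positive martingale against any $\rho$. Hence $M^*:=\sup_TM_T$ is finite almost surely.

Fix a history with $M^*<\infty$ and a class $\beta\in\Omega$ with $n_T^\beta\to\infty$. Since $z-z^2\le\log(1+z)$ for $|z|\le1/2$,

$$\eta_k\sum_{t\in I_T^\beta}\Big(\xi_t^k-\frac1k\Big)\le\log\frac{M_T^{\beta k}}{p_{\beta k}}\le\log\frac{M^*}{p_{\beta k}}\qquad\text{for all }T.$$

Apply Lemma 2 to $Q_k$. The right inequality in (4) gives $q_t\le\xi_t^k+2/k$, and so

$$\limsup_{T\to\infty}\ \operatorname{Reg}(I_T^\beta)/n_T^\beta\le3/k .$$

As $k$ is arbitrary, the first assertion follows. The assertion about Noguchi's weight is proved in the Appendix. ∎

## 4 Concluding Remark

Suppose that neither categories nor classes depend on the player's current action. Then $\gamma(a)=\gamma$ and $w(h_T)[a]$ do not vary with $a$, so $\lambda=\Phi(\bar g_T^\gamma)$ solves (2). Thus, under (A1) and (A2), it is enough to play $\Phi$ separately in each category, and the gamblers appear only in the analysis. This recovers the special case without (B1) that Noguchi (2003, Section 4) reports from his unpublished work.

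## Appendix

**Proof of Theorem for Noguchi's weight.** Put $F(x):=\partial P(x)\cdot x-P(x)$, which is nonnegative by (B1). For a $\beta$-active period $t$, let $x_t^\beta$ be the average regret vector over the earlier $\beta$-active periods with category $\gamma_t$. Once its correction terms are written out and cancelled, Noguchi's variable $X_t[\beta]$ is

$$X_t^\beta=\partial P(x_t)\cdot g_t-F(x_t^\beta).$$

It satisfies $|X_t^\beta|\le c$ for a constant $c$. Let $s_T^\beta$ be the positive part of the average of $X_t^\beta$ over $I_T^\beta$. For fixed numbers $p_\beta>0$ with sum one, his weight is

$$w^\circ(h_T)[a]:=\|\partial P(\bar g_T^{\gamma(a)})\|\sum_{\beta\ni(h_T,a)}\frac{p_\beta\,s_T^\beta}{n_T^\beta+1}. \tag{6}$$

*Step 1: Almost surely, $s_T^\beta\to0$ whenever $n_T^\beta\to\infty$.* We combine Blackwell's (1956) quadratic recursion with a summability argument in the manner of Davenport, Erdős and LeVeque (1963). Let $\beta$ be active at $t$, and write $s=s_{t-1}^\beta$ and $n=n_t^\beta$. The new average is at most $s+(X_t^\beta-s)/n$. Since $F\ge0$,

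$$(s_t^\beta)^2\le\Big(s+\frac{X_t^\beta-s}{n}\Big)^2\le s^2-\frac{2s^2}{n}+\frac{2s}{n}\,\partial P(x_t)\cdot g_t+\frac{4c^2}{n^2}.$$

Sum over $t\in I_T^\beta$, and then over $\beta$ with coefficients $p_\beta$. By (1) and (6),

$$\sum_\beta p_\beta\sum_{t\in I_T^\beta}\frac{(s_{t-1}^\beta)^2}{n_t^\beta}\le\sum_{t\le T}w^\circ(h_{t-1})[a_t]\;\Phi(x_t)\cdot g_t+4c^2 .$$

By (3), the right side has expectation $4c^2$. By monotone convergence, the left side stays bounded almost surely.

Fix such a history and a class $\beta$ that is active infinitely often. Let $v_n$ be the value of $s^\beta$ after $n$ active periods. Then $\sum_nv_n^2/(n+1)<\infty$ and $|v_{n+1}-v_n|\le2c/(n+1)$. Hence

$$|v_{n+1}^3-v_n^3|\le\frac{3c\,(v_n^2+v_{n+1}^2)}{n+1},$$

which is summable, so $v_n$ converges. The limit is zero because the harmonic series diverges.

*Step 2: The regret bound.* First, $x_t-x_t^\beta\to0$ along $\beta$-active periods. Indeed, by (A1), for $t\ge T_0$ the two averages use the same periods, apart from some before $T_0$. They are therefore equal unless $\gamma_t$ is one of the finitely many categories effective before $T_0$. Along the periods of those categories, each coordinate of the difference is at most $2rT_0/n_{t-1}^{\gamma_t}$ in absolute value, and this tends to zero. By uniform continuity, $F(x_t)-F(x_t^\beta)\to0$ as well.

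Given $\varepsilon>0$, compactness gives $L>0$ with $\max_bx[b]-\varepsilon\le LP(x)$ on $B$. Apply Lemma 2 to $Q=LP$. Along $\beta$-active periods $q_t=LX_t^\beta+\varepsilon+o(1)$, so

$$\operatorname{Reg}(I_T^\beta)/n_T^\beta\le Ls_T^\beta+\varepsilon+o(1).$$

By Step 1 the right side tends to $\varepsilon$, which is arbitrary. ∎
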